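\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}

\title{Exact AUTM Flows: Cubic Time Machines\\ and Kolmogorov's Conjecture on Smooth Superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AUTM flow transforms each coordinate by the time-one map of a scalar differential equation. Its universality theory allows arbitrary integrands, while its implementations use three time-independent coefficients. We study what simple integrands can represent \emph{exactly}. If the coefficients may depend on time, degree three is enough: the time-one maps of cubic equations on a compact interval are precisely the analytic maps with positive derivative. One autoregressive layer therefore generates every positive analytic density on a cube. If each layer has finitely many coefficients, no depth is enough: a generic analytic density differs from every such flow on every open set. This holds in the plane for arbitrary $C^1$ conditioners, and in every dimension $D\ge2$ for finite networks with arbitrary $C^1$ activations. It follows from a general theorem: a smooth superposition of univariate $C^1$ functions and arithmetic operations satisfies an algebraic partial differential equation, even though its constituents need not have second derivatives. In particular, some analytic function of two variables is not a finite superposition of $C^1$ functions of one variable and addition. This proves the univariate half of Kolmogorov's conjecture on Hilbert's thirteenth problem.
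\end{abstract}

\section{Introduction}

A normalizing flow describes a density through an invertible map to a simple base distribution. Most architectures build that map from monotone scalar transformations, whose parameters are computed from other coordinates by a conditioner. The scalar transformation should be simple, easy to invert and expressive.

Cai, Ji, He, Ye and Xi \cite{autm} proposed the Atomic Unrestricted Time Machine (AUTM), in which this transformation is
\begin{equation}\label{eq:autm}
q(z)=v(1),\qquad v(t)=z+\int_0^t g(v(s),s)\,ds .
\end{equation}
It is increasing, and it is inverted by integrating backwards. Their universality argument builds the target into the integrand. Their experiments instead use
\begin{equation}\label{eq:three}
av+b+cv^2,\qquad av+b+cv^3,\qquad av+b+c\,\sigma(v),
\end{equation}
with $\sigma$ the sigmoid, following their Remark~1 that explicit dependence on $t$ may be unnecessary. This leaves two questions. How simple can the integrand be without losing any analytic map? Can depth and a flexible conditioner make up for an integrand with finitely many parameters?

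Approximation theorems do not separate these models, since even affine coupling flows approximate every distribution \cite{teshima,koehler}. We therefore ask for equality. The second question then becomes a case of Hilbert's thirteenth problem. In the plane a conditioner is a function of one variable, so the density of a flow is a superposition of univariate functions and fixed smooth operations. Continuous univariate functions can represent everything in this way \cite{kolmogorov}, and $C^\infty$ ones cannot, by counting Taylor coefficients. The change of variables formula naturally asks for $C^1$ layers, where neither argument applies. Kolmogorov conjectured that $C^1$ functions do not suffice even for analytic targets (see \cite{vh,survey}).

\paragraph{Contributions}
\begin{itemize}
\item \textbf{Exact universality of cubic integrands.} One AUTM map with a time-dependent cubic integrand represents any analytic map with positive derivative on a compact interval. The degree cannot be lowered.
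\item \textbf{Kolmogorov's conjecture for univariate functions.} The function $\sum_{k\ge1}x^k/k^y$ is not, on any open set, a finite superposition of univariate $C^1$ functions and addition. Neither the inner functions nor the depth are fixed in advance.
\item \textbf{No exact universality with finitely many coefficients.} A generic analytic density is not produced, even locally, by any finite stack of the layers \eqref{eq:three} with the conditioners described in the abstract. The same holds for every other smooth finite-parameter transformer.
\end{itemize}

\section{Background}

\subsection{Autoregressive and coupling layers}
An autoregressive layer on $\R^D$ replaces $x_k$ by $q(x_k;\theta_k(x_{1:k-1}))$ for $k=1,\dots,D$. We call $q$ the \emph{transformer} and $\theta_k$ the \emph{conditioner}. In a coupling layer one block of coordinates is left unchanged and conditions the others. If $Y=F(X)$ and $F$ is a composition of such layers, then
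\begin{equation}\label{eq:density}
\log p_Y(y)=\log p_X(F^{-1}(y))-\sum\log\partial_vq ,
\end{equation}
where the sum runs over all scalar transformations, each evaluated at its own input. An affine layer adds a constant. No derivative of a conditioner occurs in \eqref{eq:density}.

\subsection{Superpositions}
A \emph{scheme} on $\R^D$ is a finite list of nodes $w_1,\dots,w_N$, with $w_i=x_i$ for $i\le D$. Each later node is of one of two kinds:
\[
w_i=H_i(w_1,\dots,w_{i-1})\quad\text{(fixed)},\qquad\qquad
w_i=\varphi_i(w_{j(i)}),\ \ j(i)<i\quad\text{(free)}.
\]
Each $H_i$ is a prescribed $C^\infty$ function on an open set. The univariate functions $\varphi_i$ may be chosen freely, and the output is $w_N$. A real parameter is a free node with constant $\varphi_i$.

A choice of the $\varphi_i$ is \emph{admissible} if each is continuous on an open set and $C^1$ on a dense open subset of it. All $C^1$ functions are admissible, and so is the ReLU. A scheme is \emph{arithmetic} if its fixed nodes are sums and products. Multilayer perceptrons and Kolmogorov--Arnold networks \cite{kan} are arithmetic schemes.

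\begin{table}[h]
\centering
\caption{Exact representation of analytic targets by AUTM flows.}
\begin{tabular}{llll}
\toprule
Integrand & Conditioner output & Depth & Exactly universal\\
\midrule
quadratic in $v$ & three curves & one & no (M\"obius transformers only)\\
cubic in $v$ & four curves & one & yes (Theorem \ref{thm:cubic})\\
fixed smooth $g(v,t;\theta)$ & a vector $\theta$ & any & no (Theorem \ref{thm:flows})\\
\bottomrule
\end{tabular}
\end{table}

\section{Two kinds of simple AUTM flows}\label{sec:models}

\paragraph{Cubic time machines}
Here the integrand is
\begin{equation}\label{eq:cubic}
g(v,t;x)=a_0(t,x)+a_1(t,x)v+a_2(t,x)v^2+a_3(t,x)v^3 ,
\end{equation}
where $x$ denotes the conditioning variables. As with the polynomials in \eqref{eq:three}, the map \eqref{eq:autm} is defined where the solution exists up to time one. On a compact set of inputs, a cutoff beyond the range of the trajectories makes $g$ Lipschitz without changing the map.

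\paragraph{Finite-parameter flows}
Fix a countable library of transformers $q(v;\theta)$, each $C^\infty$ on an open subset of some $\R\times\R^l$, with $\partial_vq>0$. It may contain the time-one maps of \eqref{eq:three}, affine maps, logistic mixtures and the inverses of all these. Fix also countably many base densities, each smooth and positive on an open set.

A \emph{finite-parameter flow} is a finite composition of invertible affine maps and of coupling or autoregressive layers with transformers from the library. Each component of each conditioner is the output of an admissible arithmetic scheme. When $D=2$ this includes \emph{every} $C^1$ conditioner, since a conditioner then has at most one argument. Depth, width and activation functions may all depend on the target.

\section{Exact universality and its limits}

The proofs are in Appendix \ref{app}. ``Analytic on a compact set'' means real-analytic on a neighborhood of it.

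\begin{theorem}[Cubic AUTM maps]\label{thm:cubic}
Let $I$ be a compact interval. A map $\phi:I\to\R$ is the time-one map of a cubic integrand with $C^\infty$ coefficients $a_j(t)$ if and only if $\phi$ is analytic and $\phi'>0$.

Moreover, let $K\subset\R^d$ be compact, and let $\phi(z;x)$ be analytic on $I\times K$ with $\partial_z\phi>0$. Then the coefficients in \eqref{eq:cubic} can be chosen $C^\infty$ in $(t,x)$ and analytic in $x$, so that the time-one map is $\phi(\cdot\,;x)$ for every $x\in K$.
\end{theorem}

A quadratic integrand gives a Riccati equation, whose time-one map is M\"obius. So three is the least possible degree.

\begin{corollary}[One layer suffices]\label{cor:density}
Every positive analytic probability density on $[0,1]^D$ is carried exactly to the uniform density by one autoregressive layer with integrand \eqref{eq:cubic}.
\end{corollary}

The negative results rest on the next theorem. It says that rough constituents cannot cancel in a way that produces new smooth jets.

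\begin{theorem}[Jets of $C^1$ superpositions]\label{thm:jets}
Suppose that the output of a scheme, for an admissible choice of the $\varphi_i$, is a $C^\infty$ function $f$ on a nonempty open set $U\subset\R^D$. Then for every $r$ there are a point $z\in U$ and polynomials $\tilde\varphi_i$ of degree at most $r$ such that the same scheme, with $\tilde\varphi_i$ in place of $\varphi_i$, has the same $r$-jet at $z$ as $f$.
\end{theorem}

\begin{corollary}[Kolmogorov's conjecture for univariate functions]\label{cor:kolm}
Let $D\ge2$. Every $C^\infty$ output of an admissible arithmetic scheme satisfies a nontrivial algebraic partial differential equation. In particular, the analytic function
\[
\zeta(x,y)=\sum_{k\ge1}\frac{x^k}{k^y},\qquad |x|<1,\ y\in\R,
\]
is not a finite superposition of univariate $C^1$ functions and addition on any nonempty open set.
\end{corollary}

Let $\mathcal X$ be the Banach space of bounded holomorphic functions on $\{z\in\C^D:|\operatorname{Im}z|<1\}$ that are real on $\R^D$. For $u\in\mathcal X$, let $p_u$ be the probability density proportional to $\exp(u(y)-|y|^2/2)$.

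\begin{theorem}[No depth suffices]\label{thm:flows}
Let $D\ge2$. For all $u$ outside a meagre subset of $\mathcal X$, there is no finite-parameter flow whose density \eqref{eq:density} is proportional to $p_u$ on a nonempty open set.
\end{theorem}

Such densities exist arbitrarily close to the Gaussian. Restricted to a cube and normalized, each is generated by one cubic time machine, and by no finite stack of the layers \eqref{eq:three}.

\textit{Remark 1.} Admissibility cannot be weakened to continuity in Corollary \ref{cor:kolm}, by Kolmogorov's theorem. The other half of his conjecture concerns analytic functions of three variables and $C^1$ functions of two. We do not prove it. For the same reason, Theorem \ref{thm:flows} does not cover arbitrary multivariate $C^1$ conditioners when $D\ge3$.

\section{Related work}

\paragraph{Universality of flows.}
Teshima et al.\ \cite{teshima} prove approximation theorems for coupling flows, using an exact factorization into unrestricted single-coordinate maps. Koehler, Mehta and Risteski \cite{koehler} exclude exact representation of certain maps by four affine couplings with $C^1$ conditioners. Theorem \ref{thm:flows} applies at every depth and to densities. For finitely many controlled vector fields, \cite{as,duan} prove approximate controllability, and \cite{cheng} studies rates. Theorem \ref{thm:cubic} identifies the exact reachable set for the fields $1,v,v^2,v^3$.

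\paragraph{Abel and Loewner equations.}
The equation with integrand \eqref{eq:cubic} is Abel's equation. Lins Neto \cite{lins} showed that its time-one map can have any number of isolated fixed points, and Panov \cite{panov} proved approximation results for these maps. Brudnyi \cite{brudnyi} realizes analytic germs as return maps using infinitely many powers of $v$. Our starting point is that a cubic field has a simple pole at infinity, so that Abel's equation is Loewner's equation in another coordinate. Transporting a Loewner chain by a conformal map, as in Step 3 of the proof, is an idea familiar from Lawler, Schramm and Werner \cite{lsw}.

\paragraph{Hilbert's thirteenth problem.}
Counting Taylor coefficients goes back to Hilbert, and $\zeta$ is the example treated by Ostrowski \cite{ostrowski}. That method needs constituents with sufficiently many derivatives. Vitushkin's entropy method allows $C^1$ constituents, but gives counterexamples of finite smoothness only. Vitushkin and Henkin \cite{vh} treat linear superpositions whose $C^1$ inner functions are fixed in advance. See \cite{survey} for this history. We know of no earlier proof for analytic targets with all constituents free and merely $C^1$. Lemma \ref{lem:reg} is in the tradition of regularity theorems for functional equations \cite{jarai}. Passing to a shortest relation and extending derivations are standard devices of differential algebra.

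\section{Summary}
For exact representation by AUTM flows, the degree of the integrand in $v$ can be three, provided that the conditioner supplies curves in the latent time. Finitely many coefficients per layer do not suffice at any depth, for the conditioners of Section \ref{sec:models}. The obstruction applies to all superpositions of univariate $C^1$ functions, and it settles that case of Kolmogorov's conjecture. These results concern equality; they give no lower bound on the error of a trained model.

\appendix
\section{Proofs}\label{app}

\subsection{Cubic integrands}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Necessity follows from analytic dependence on initial values and the variational equation. We prove sufficiency.

Call $(H_t)_{0\le t\le1}$ a \emph{cubic isotopy} on a compact interval if $H_t(z)$ is real and analytic in $(t,z)$, $H_t'>0$, and
\[
\partial_tH_t=P_t\circ H_t
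\]
for real polynomials $P_t$ of degree at most three. Interpolation at four points shows that the coefficients of $P_t$ are analytic in $t$. It also shows that the equation need only be checked for $t<1$.

Write $\phi\sim\psi$ if the two maps are joined by a finite chain of cubic isotopies. This is an equivalence relation. It is preserved by precomposition with an analytic map of positive derivative. It suffices to show $\id\sim\phi$: we then concatenate the chain, reparametrizing time to be flat at the junctions. All objects below depend analytically on the parameter $x$, which we mostly omit.

\textbf{Step 1: M\"obius maps.}
Let $M$ be an increasing real M\"obius map with no pole on $\phi(I)$. Then $M\circ\phi\sim\phi$. Indeed, take $v_0\in\phi(I)$ and write
\[
M(v)=v_0+b+\frac{e^{a}(v-v_0)}{1-c(v-v_0)} .
\]
Replace $(a,b,c)$ by $(ta,tb,tc)$. The denominator stays positive on $\phi(I)$, and a path of M\"obius maps has a quadratic velocity field.

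\textbf{Step 2: a model flow.}
For $\operatorname{Re}z\ne0$ and $0\le t\le1$, put $y=\sqrt{1-t+tz^2}$ with $\operatorname{Re}y>0$, and $w=z/y$. For $t<1$ we have
\[
1-w^2=\frac{(1-t)(1-z^2)}{y^2},\qquad \partial_tw=\frac{w(1-w^2)}{2(1-t)},\qquad \partial_zw=\frac{1-t}{y^3}.
\]
For such $t$, the function $w$ is injective on $\{\operatorname{Re}z\neq0\}$, since it is odd and nonvanishing and $w^2$ is a M\"obius function of $z^2$. Define
\[
g_t=\frac{w+t}{1-t},\qquad h_t=\frac{w-t}{1-t}=g_t-\frac{2t}{1-t}.
\]
Then $g_0=h_0=\id$, and for $t<1$ we have $\partial_tg_t=V_t\circ g_t$ with $V_t$ a real cubic. Moreover,
\[
g_t=\frac{1-z^2}{y(y-z)}-1\quad(\operatorname{Re}z<0),\qquad
h_t=1-\frac{1-z^2}{y(y+z)}\quad(\operatorname{Re}z>0).
\]
So $g_t$ extends analytically to $t=1$ on the left half-plane, where $g_1=(z^{-2}-3)/2$ is still injective. Likewise $h_t$ extends on the right half-plane, with $h_t'=y^{-3}$. Thus $(h_t)$ is a cubic isotopy on every compact interval $J\subset(0,\infty)$, and
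\begin{equation}\label{eq:model}
\id\sim h_1\quad\text{on }J.
\end{equation}

\textbf{Step 3: welding.}
Let $\Delta_0$ be a closed disc in the open left half-plane, centered on $\R$. Let $\psi$ be univalent on $\widehat\C\setminus\Delta_0$, commute with complex conjugation, and satisfy $\psi(z)=z+O(1/z)$ at infinity. In this step and the next we show that $\psi\sim\id$ on $J$.

Take slightly larger concentric closed discs $\Delta_1\subset\Delta_2$ in the left half-plane, and let $N=\operatorname{int}\Delta_2\setminus\Delta_1$. Consider the Jordan domains
\[
X_t=\widehat\C\setminus g_t(\Delta_1),\qquad Y=\widehat\C\setminus\psi\bigl(\widehat\C\setminus\operatorname{int}\Delta_2\bigr).
\]
Glue them by identifying $g_t(z)$ with $\psi(z)$ for $z\in N$. The result is a compact Riemann surface of genus zero. Uniformizing it gives univalent maps $\Psi_t:X_t\to\widehat\C$ and $G_t:Y\to\C$, whose images cover the sphere, such that
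\begin{equation}\label{eq:weld}
\Psi_t\circ g_t=G_t\circ\psi\ \text{ on }N,\qquad \Psi_t(\xi)=\xi+O(1/\xi)\ \text{ at }\infty .
\end{equation}
The normalization makes the pair unique. Hence both maps commute with conjugation, and $\Psi_0=\psi$.

The gluing is defined for complex $(t,x)$ near $[0,1]\times K$, and it gives a proper holomorphic submersion with fibres isomorphic to $\widehat\C$. Such a family is locally trivial by the Fischer--Grauert theorem \cite{fg}. So $\Psi_t$ and $G_t$ are jointly holomorphic in their argument and in $(t,x)$, including at $t=1$.

For $t<1$, differentiating \eqref{eq:weld} in $t$ shows that
\[
(\partial_t\Psi_t+\Psi_t'V_t)\circ\Psi_t^{-1}\qquad\text{and}\qquad(\partial_tG_t)\circ G_t^{-1}
\]
agree where both are defined. Together they form an entire function $\widetilde V_t$. It is $O(\xi^3)$ at infinity, so it is a real polynomial of degree at most three.

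\textbf{Step 4: the end of the isotopy.}
For $t<1$, injectivity of $g_t$ gives $g_t(J)\subset X_t$. On $J$, put
\[
H_t=\Psi_t\circ g_t-\frac{2t}{1-t}.
\]
Since $\partial_t(\Psi_t\circ g_t)=\widetilde V_t\circ\Psi_t\circ g_t$, the derivative $\partial_tH_t$ is a cubic polynomial in $H_t$. Write $\Psi_t(\xi)=\xi+R_t(1/\xi)$, where $R_t$ is holomorphic near $0$ and $R_t(0)=0$. Then
\[
H_t=h_t+R_t\Bigl(\frac{1-t}{w+t}\Bigr).
\]
As $w>0$ on $J$, this extends analytically to $t=1$, with $H_1=h_1$. The derivative $H_t'$ never vanishes, so it is positive. Thus $(H_t)$ is a cubic isotopy from $H_0=\psi$ to $h_1$. By \eqref{eq:model}, $\psi\sim\id$ on $J$.

\textbf{Step 5: general targets.}
Choose a thin open ellipse $E\supset I$, symmetric about $\R$, such that $\operatorname{Re}\phi'>0$ on a convex neighborhood of $\overline E$. This can be done uniformly for $x$ in a complex neighborhood of $K$. Then $\phi$ is univalent near $\overline E$.

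Let $\rho$ map the right half-plane conformally onto $E$, and be real and increasing on $(0,\infty)$. By reflection, $\rho$ extends univalently to a neighborhood of the closed half-plane in $\widehat\C$. Put $J=\rho^{-1}(I)$.

There is a unique M\"obius map $M$ with $M\circ\phi\circ\rho(z)=z+O(1/z)$ at infinity. It is real and increasing, and its pole $\phi(\rho(\infty))$ lies outside $\phi(I)$. For a large enough disc $\Delta_0$, Steps 3 and 4 apply to $\psi=M\circ\phi\circ\rho$. With Step 1 they give $\phi\circ\rho\sim\id$ on $J$. The same argument with $\phi=\id$ gives $\rho\sim\id$ on $J$. Hence $\phi\circ\rho\sim\rho$, and precomposing with $\rho^{-1}$ gives $\phi\sim\id$ on $I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
Let $p_k$ be the marginal density of the first $k$ coordinates, with $p_0=1$. The conditional distribution functions
\[
\phi_k(y_k;y_{1:k-1})=\frac1{p_{k-1}(y_{1:k-1})}\int_0^{y_k}p_k(y_{1:k-1},v)\,dv
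\]
satisfy the hypotheses of Theorem \ref{thm:cubic}. Together they form a triangular bijection of the cube with Jacobian determinant $\prod_kp_k/p_{k-1}=p_D$.
\end{proof}

\subsection{Superpositions}

The plan is to invent higher derivatives for the $\varphi_i$ that obey the chain rule and agree with all true derivatives. An algebraic relation between rough functions of independent variables could obstruct this. Lemmas \ref{lem:reg} and \ref{lem:indep} show that there are no such relations.

Throughout, $U\subset\R^D$ is open, and $\tau_1,\dots,\tau_k\in C^1(U)$ have gradients that are nonzero and pairwise linearly independent at every point. We write $|\cdot|$ for the Lebesgue measure of a set and for the maximum norm of a vector. The case $D=1$ is included if $\R^0$ is given unit mass.

\begin{lemma}[Regularity or degeneracy]\label{lem:reg}
Let $P(z,\xi_1,\dots,\xi_k)$ be a polynomial in $\xi_\alpha\in\R^{d_\alpha}$ whose coefficients are Lipschitz functions of $z$. Let $p_\alpha:\R\to\R^{d_\alpha}$ be Borel, and suppose that
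\[
P\bigl(z,p_1(\tau_1(z)),\dots,p_k(\tau_k(z))\bigr)=0
\]
on a Borel set $Z\subset U$ of positive measure. Let $\lambda_\alpha(z)$ be the gradient of $P$ in $\xi_\alpha$ at these arguments. Then $Z$ has a Borel subset of positive measure on which one of the following holds.
\begin{enumerate}
\item[(a)] Every $p_\alpha\circ\tau_\alpha$ agrees with a Lipschitz function of $\tau_\alpha$.
\item[(b)] For some $\alpha$ and some Borel function $c$ with $|c|=1$, we have $\lambda_\alpha(z)\cdot c(\tau_\alpha(z))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict $Z$ to a small neighborhood of one of its density points. For each $\alpha$ we may then assume that $Z$ lies inside a closed box $T_\alpha\times Q_\alpha$ of a $C^1$ chart $(u,s)$, with $u=\tau_\alpha$ and $Q_\alpha$ a cube in $\R^{D-1}$. For each $\beta\ne\alpha$ we may assume that some partial derivative $\partial_{s_j}\tau_\beta$ has no zero on this box. For a set $S$, let $S_{\alpha,u}\subset Q_\alpha$ be its slice at $u$.

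For $\chi\in L^1(Q_\alpha)$, let $\kappa_u[\chi]$ be the density of the image of $\chi(s)\,ds$ under $\tau_\beta(u,\cdot)$. We use two facts.
\begin{itemize}
\item[(F1)] The map $(u,\chi)\mapsto\kappa_u[\chi]\in L^1(\R)$ is continuous. For continuous $\chi$ with compact support in the open cube, continuity in $u$ follows by the change of variable $s_j\mapsto\tau_\beta$. The general case follows from $\|\kappa_u[\chi]\|_1\le\|\chi\|_1$.
\item[(F2)] For Borel $G\subset\R$, the map $u\mapsto1_G(\tau_\beta(u,\cdot))\in L^1(Q_\alpha)$ is continuous. To see this, approximate $1_G$ locally in $L^1$ by continuous functions, and use that $\kappa_u[1]$ is uniformly bounded.
\end{itemize}

\textbf{Step 1: degenerate slices.}
Call $u$ \emph{degenerate for $\alpha$} if there is a vector $c$ with $|c|=1$ such that $\lambda_\alpha(u,s)\cdot c=0$ for a set of $s\in Z_{\alpha,u}$ of positive measure. The set of such pairs $(u,c)$ is Borel. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{kechris}, its projection is Lebesgue measurable and carries a measurable selection $c(u)$. If the projection has positive measure, we modify $c$ on a null set to make it Borel, and Fubini's theorem gives (b).

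So assume that the degenerate values form null sets. By Lusin's theorem there are compact sets $G^0_\alpha\subset T_\alpha$ with the following properties. They contain no degenerate value. Both $p_\alpha$ and $u\mapsto1_{Z_{\alpha,u}}\in L^1(Q_\alpha)$ are continuous on $G^0_\alpha$. The set $Z\cap\bigcap_\alpha\tau_\alpha^{-1}(G_\alpha^0)$ has positive measure.

\textbf{Step 2: pruning.}
Fix $\varepsilon>0$, and define recursively
\[
Z^j=Z\cap\bigcap_\alpha\tau_\alpha^{-1}(G^j_\alpha),\qquad
G^{j+1}_\alpha=\bigl\{u\in G^j_\alpha:\ |Z^j_{\alpha,u}|\ge\varepsilon\bigr\}.
\]
By (F2), the slice measure is continuous in $u\in G_\alpha^j$, so all the $G_\alpha^j$ are compact. Fubini's theorem gives
\[
|Z^j\setminus Z^{j+1}|\le C\varepsilon\sum_\alpha|G^j_\alpha\setminus G_\alpha^{j+1}| ,
\]
with $C$ depending only on the charts. The sum over $j$ is at most $C\varepsilon\sum_\alpha|T_\alpha|$. So for small $\varepsilon$ the set $S=\bigcap_jZ^j$ has positive measure.

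Put $G_\alpha=\bigcap_jG^j_\alpha$. Then $S=Z\cap\bigcap_\alpha\tau_\alpha^{-1}(G_\alpha)$. For \emph{every} $u\in G_\alpha$ we have $|S_{\alpha,u}|\ge\varepsilon$, and $u\mapsto1_{S_{\alpha,u}}$ is continuous from $G_\alpha$ to $L^1$.

We show that each $p_\alpha$ is Lipschitz on $G_\alpha$. It then extends to a Lipschitz function on $\R$, and (a) holds on $S$.

\textbf{Step 3: an extremal pair.}
Suppose not. For $\eta>0$, put
\[
L=\max_\alpha\ \max_{u,u'\in G_\alpha}\frac{|p_\alpha(u')-p_\alpha(u)|}{|u'-u|+\eta}.
\]
Then $L\to\infty$ as $\eta\to0$. Let $(\alpha,u,u')$ attain the maximum, and put
\[
h=|u'-u|+\eta,\qquad c=\frac{p_\alpha(u')-p_\alpha(u)}{Lh}.
\]
Since $p_\alpha$ is bounded on $G_\alpha$, we have $h\to0$. Since it is continuous, also $Lh\to0$. Pass to a sequence $\eta\to0$ along which $\alpha$ is fixed, $u,u'\to u_*\in G_\alpha$, and $c\to c_*$ with $|c_*|=1$.

For $\beta\ne\alpha$, we split $p_\beta$ componentwise. Let $\ell$ be the function
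\[
a\longmapsto\min_{b\in G_\beta}\bigl(p_\beta(b)+L|a-b|\bigr),
\]
truncated at $\pm\max_{G_\beta}|p_\beta|$. It is $L$-Lipschitz on $\R$ and bounded independently of $\eta$. Put $e=p_\beta-\ell$ on $G_\beta$ and $e=0$ elsewhere. The definition of $L$ gives $|e|\le L\eta\le Lh$. The functions
\[
\Gamma_\beta(s)=\frac{(\ell+e)(\tau_\beta(u',s))-(\ell+e)(\tau_\beta(u,s))}{Lh}
\]
are therefore uniformly bounded on $Q_\alpha$.

They tend to zero weak-$*$ in $L^\infty$. Indeed, for $\chi\in L^1(Q_\alpha)$,
\[
\int\chi\,\Gamma_\beta\,ds=\int_\R\frac{e}{Lh}\bigl(\kappa_{u'}[\chi]-\kappa_u[\chi]\bigr)
+\frac1h\int_u^{u'}\Bigl(\int_\R\frac{\ell'}{L}\,\kappa_a\bigl[\chi\,\partial_u\tau_\beta(a,\cdot)\bigr]\Bigr)da .
\]
The first term tends to zero by (F1). In the second, $|\ell'/L|\le1$ and $\ell/L\to0$ uniformly, so $\ell'/L\to0$ weak-$*$. By (F1), the densities paired with it converge in $L^1$, uniformly for $a$ between $u$ and $u'$. As $|u'-u|\le h$, the second term tends to zero too.

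\textbf{Step 4: the contradiction.}
Let $s\in S_{\alpha,u}\cap S_{\alpha,u'}$. The equation $P=0$ holds at both $(u,s)$ and $(u',s)$. These points are at distance $O(h)$, and the corresponding values of the $p_\beta$ differ by $O(Lh)$. Subtract the two equations, expand to first order in the $\xi_\beta$, and divide by $Lh$. We obtain
\[
\lambda_\alpha(u,s)\cdot c+\sum_{\beta\ne\alpha}\lambda_\beta(u,s)\cdot\Gamma_\beta(s)=O(1/L+Lh),
\]
uniformly in $s$.

On $S$, each $\lambda_\beta$ is the restriction of a continuous function on the box, because each $p_\gamma$ extends continuously from $G_\gamma$. Also, the indicator of $S_{\alpha,u}\cap S_{\alpha,u'}$ converges in $L^1$ to that of $S_{\alpha,u_*}$. Multiply the last display by this indicator and take weak limits. The terms with $\Gamma_\beta$ disappear, and
\[
\lambda_\alpha(u_*,s)\cdot c_*=0\qquad\text{for almost every }s\in S_{\alpha,u_*}.
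\]
This slice has measure at least $\varepsilon$. So $u_*$ is degenerate, contrary to the choice of $G_\alpha^0$.
\end{proof}

\paragraph{Fields of germs.}
Fix an ultrafilter $\mathcal U$ of Borel subsets of $U$ that contains every conull Borel set. Let $\mathbb F$ be the field of real Borel functions on $U$, two being identified if they agree on a member of $\mathcal U$.

Say that a function is \emph{piecewise} of a given form if $U$ has a countable Borel partition, up to a null set, on each piece of which the function agrees with one of that form. Define subfields of $\mathbb F$ by
\begin{align*}
\mathbb K&=\{\text{piecewise Lipschitz functions}\},\\
\mathbb A_\alpha&=\{\text{functions that are piecewise }p\circ\tau_\alpha\text{ with }p\text{ Borel}\},\\
\mathbb B_\alpha&=\{\text{functions that are piecewise }p\circ\tau_\alpha\text{ with }p\text{ Lipschitz}\}.
\end{align*}
For closure under inversion, subdivide according to the size of the function. We have $\mathbb B_\alpha\subset\mathbb A_\alpha\cap\mathbb K$, and $\mathbb K$ contains $C^1(U)$.

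Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So the partial derivatives define derivations $\partial_\nu:\mathbb K\to\mathbb F$. Likewise $p\circ\tau_\alpha\mapsto p'\circ\tau_\alpha$ defines a derivation $\delta_\alpha:\mathbb B_\alpha\to\mathbb A_\alpha$, and
\begin{equation}\label{eq:chain}
\partial_\nu b=(\delta_\alpha b)\,\partial_\nu\tau_\alpha\qquad(b\in\mathbb B_\alpha).
\end{equation}

\begin{lemma}[Independence]\label{lem:indep}
For each $\alpha$, let $E_\alpha\subset\mathbb A_\alpha$ be linearly independent over $\mathbb B_\alpha$. Then the products $e_1\cdots e_k$, indexed by $(e_1,\dots,e_k)\in\prod_\alpha E_\alpha$, are linearly independent over $\mathbb K$.
\end{lemma}

\begin{proof}
Call a \emph{relation} an identity $a(p_1,\dots,p_k)=0$, where $a$ is a nonzero multilinear form with coefficients in $\mathbb K$, and each $p_\alpha\in\mathbb A_\alpha^{n_\alpha}$ has entries independent over $\mathbb B_\alpha$. Suppose that a relation exists, and take one with $\sum n_\alpha$ minimal. Dividing each $p_\alpha$ by its first entry, we may assume that this entry is $1$.

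\textbf{Claim.} \emph{No nonzero $c\in\mathbb A_\alpha^{n_\alpha}$ with first entry $0$ satisfies $a(p_1,\dots,c,\dots,p_k)=0$, where $c$ is in slot $\alpha$.}

Suppose that $c$ does. Let the entries of a vector $q$ form a basis of the $\mathbb B_\alpha$-span of the entries of $c$. Then $q$ has fewer than $n_\alpha$ entries, and $c=Mq$ for a nonzero matrix $M$ over $\mathbb B_\alpha$. Composing slot $\alpha$ of $a$ with $M$ gives a form over $\mathbb K$ that vanishes at $(p_1,\dots,q,\dots,p_k)$. By minimality, this form is zero.

Thus some nonzero column $m\in\mathbb B_\alpha^{n_\alpha}$ of $M$ satisfies $a(\cdot,\dots,m,\dots,\cdot)\equiv0$. Choose $j$ with $m_j\ne0$, and replace $p_\alpha$ by $p_\alpha-(p_{\alpha,j}/m_j)m$. The identity still holds. The $j$-th entry is now zero, and the other entries are independent over $\mathbb B_\alpha$. The form $a$ remains nonzero when slot $\alpha$ is restricted to vectors with $j$-th entry zero, because these vectors and $m$ span the whole space. This is a shorter relation, a contradiction. The claim follows.

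Now choose representatives, so that the relation holds pointwise on some $Z\in\mathcal U$. Up to a null set, split $Z$ into countably many pieces on which the coefficients of $a$ are Lipschitz and each $p_\alpha$ is a function of $\tau_\alpha$. Lemma \ref{lem:reg} applies to every Borel subset of positive measure of every piece. Its unknowns are the entries of the $p_\alpha$ other than the first.

By exhaustion, $Z$ is, up to a null set, a countable disjoint union of sets on which either (a) holds, or (b) holds for some $\alpha$. There are $k+1$ types of set, so the union of the sets of one type belongs to $\mathcal U$.

If that type is (b), the functions $c\circ\tau_\alpha$ on the various sets combine into a nonzero vector over $\mathbb A_\alpha$. With a zero prepended, it contradicts the claim. If the type is (a), all entries of $p_\alpha$ lie in $\mathbb B_\alpha$. Independence then forces $n_\alpha=1$ and $p_\alpha=1$ for every $\alpha$. The relation reads $a=0$, again a contradiction.
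\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jets}]
\textbf{Localization.}
Go through the nodes in order, shrinking $U$ to a smaller nonempty open set at each step. The input $w_{j(i)}$ of a free node is $C^1$ by induction. We may assume that it is constant or has nowhere vanishing gradient. In the second case it is an open map, so we may also assume that $\varphi_i$ is $C^1$ on its range. In either case $w_i$ is $C^1$.

Shrink $U$ further, so that the gradients of any two nonconstant inputs are either everywhere parallel or everywhere independent. Choose one representative $\tau_\alpha$ from each parallel class. After a last shrinking, each nonconstant input is a $C^1$ function, with nonvanishing derivative, of its representative $\tau_\alpha$. For such a node,
\[
w_{j(i)},\,w_i\in\mathbb B_\alpha,\qquad \delta_\alpha w_{j(i)}\ne0 .
\]

\textbf{Extending the derivations.}
In characteristic zero, a derivation from a subfield into a field extends to the whole field. So extend $\delta_\alpha$ to a derivation $\mathbb A_\alpha\to\mathbb A_\alpha$.

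Let $R_0=\mathbb K$ and $R_\alpha=R_{\alpha-1}[\mathbb A_\alpha]\subset\mathbb F$. Apply Lemma \ref{lem:indep} to bases $E_\alpha$ of $\mathbb A_\alpha$ over $\mathbb B_\alpha$ that contain $1$. It shows that $E_\alpha$ is a basis of $R_\alpha$ over $R_{\alpha-1}$, that is,
\[
R_\alpha\cong R_{\alpha-1}\otimes_{\mathbb B_\alpha}\mathbb A_\alpha .
\]
Suppose that $\partial_\nu$ has been extended to a derivation $R_{\alpha-1}\to\mathbb F$. By \eqref{eq:chain}, it agrees on $\mathbb B_\alpha$ with the derivation $b\mapsto(\delta_\alpha b)\,\partial_\nu\tau_\alpha$ of $\mathbb A_\alpha$. The Leibniz rule therefore defines a common extension to the tensor product. By induction we obtain derivations $\partial_\nu:R_k\to\mathbb F$. They are the true partial derivatives on $\mathbb K$, and they satisfy \eqref{eq:chain} for all $b\in\mathbb A_\alpha$.

\textbf{Formal derivatives.}
For a free node with nonconstant input, define elements of $\mathbb A_\alpha$ by
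\[
c_{i,0}=w_i,\qquad c_{i,l+1}=\frac{\delta_\alpha c_{i,l}}{\delta_\alpha w_{j(i)}} .
\]
For a free node with constant input, put $c_{i,0}=w_i$ and $c_{i,l}=0$ for $l\ge1$. In both cases
\begin{equation}\label{eq:free}
\partial_\nu c_{i,l}=c_{i,l+1}\,\partial_\nu w_{j(i)} .
\end{equation}
For a fixed node and a multi-index $\mu$, the function $H_{i,\mu}=(\partial^\mu H_i)(w_1,\dots,w_{i-1})$ is $C^1$. So the ordinary chain rule gives
\begin{equation}\label{eq:fixed}
\partial_\nu H_{i,\mu}=\sum_{j<i}H_{i,\mu+\mathbf e_j}\,\partial_\nu w_j ,
\end{equation}
where $\mathbf e_j$ is the $j$-th unit multi-index.

By induction on $i$, the rules \eqref{eq:free} and \eqref{eq:fixed} express $\partial_\nu w_i$ as a polynomial in the $c_{j,l}$ and $H_{j,\mu}$. Hence the subring of $R_k$ generated by these elements and the coordinates is stable under every $\partial_\nu$. Iterating, each $\partial_{\nu_1}\cdots\partial_{\nu_b}w_N$ with $b\le r$ is a polynomial in the coordinates, the $H_{i,\mu}$ and the $c_{i,l}$ with $l\le r$. This polynomial depends only on the scheme. It is the one that the chain rule produces for smooth $\varphi_i$, with $c_{i,l}$ standing for $\varphi_i^{(l)}(w_{j(i)})$.

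Since $w_N=f$ is $C^\infty$, all its derivatives lie in $\mathbb K$. So the left-hand sides $\partial_{\nu_1}\cdots\partial_{\nu_b}w_N$ are the true derivatives of $f$. These finitely many identities in $\mathbb F$ hold pointwise on a member of $\mathcal U$. Choose a point $z$ in it, and polynomials $\tilde\varphi_i$ of degree at most $r$ with
\[
\tilde\varphi_i^{(l)}\bigl(w_{j(i)}(z)\bigr)=c_{i,l}(z)\qquad(0\le l\le r).
\]
With these polynomials every node keeps its value at $z$, and the output has the $r$-jet of $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kolm}]
Let the scheme have $m$ free nodes. Since $D\ge2$, we can choose $r$ with
\begin{equation}\label{eq:count}
\binom{D+r}{D}>D+m(r+1).
\end{equation}
With polynomial $\tilde\varphi_i$ of degree at most $r$, the $\binom{D+r}{D}$ derivatives of order at most $r$ of the output at $z$ are polynomials in $z$ and the $m(r+1)$ coefficients. By \eqref{eq:count} they satisfy a nonzero polynomial identity $\Pi=0$, which depends only on the scheme.

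Apply Theorem \ref{thm:jets} to every nonempty open subset of $U$. It shows that $\Pi$ vanishes on the $r$-jets of $f$ at a dense set of points, hence everywhere by continuity.

Ostrowski \cite{ostrowski} proved that $\zeta$ satisfies no nontrivial algebraic partial differential equation. By analytic continuation, it satisfies none on any open subset.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flows}]
The inverse of a layer is computed coordinate by coordinate from its conditioners and the inverse transformers. So by \eqref{eq:density}, if the density of a finite-parameter flow is proportional to $p_u$ on an open set, then $u$ is there the output of an admissible scheme. Its fixed nodes are sums, products, transformers and their inverses, the functions $\log\partial_vq$, and logarithms of base densities. All real constants are free nodes. There are only countably many such schemes, so it suffices to treat one.

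Let it have $m$ free nodes, and choose $r$ as in \eqref{eq:count}. Let $\Omega\subset\R^{D+m(r+1)}$ be the open set of pairs $(z,\tilde\varphi)$, with $\tilde\varphi$ a tuple of polynomials of degree at most $r$, for which the scheme is defined at $z$. Let $\mathcal J(z,\tilde\varphi)$ be the $r$-jet of the output at $z$; this is a smooth function on $\Omega$. By Theorem \ref{thm:jets}, every $u$ represented by the scheme lies in
\[
\mathcal E=\bigl\{u\in\mathcal X:\ j^ru(z)=\mathcal J(z,\tilde\varphi)\text{ for some }(z,\tilde\varphi)\in\Omega\bigr\}.
\]
Exhausting $\Omega$ by compact sets shows that $\mathcal E$ is a countable union of closed sets.

Fix $u\in\mathcal X$, and consider $u+Qe^{-|y|^2}\in\mathcal X$, where $Q$ is a real polynomial of degree at most $r$. For each $(z,\tilde\varphi)\in\Omega$, exactly one $Q$ gives this function the jet $\mathcal J(z,\tilde\varphi)$ at $z$, and that $Q$ depends smoothly on $(z,\tilde\varphi)$. By \eqref{eq:count}, these $Q$ form a null set in the space of such polynomials. Hence $\mathcal E$ has empty interior, and so it is meagre.
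\end{proof}

\end{document}
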